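\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{Conditions for typical uniqueness and stability in large random
economies with efficient linear activities and many consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider economies with $C$ commodities, $N=nC$ efficient Gaussian
linear activities, and a fixed smooth excess demand that need not come
from one consumer or obey the weak axiom. We assume that violations of
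the law of demand are confined, in a quantitative sense, to a fraction
$\kappa_0<1$ of the dimensions of price space. For
$4\kappa_0/(1+\kappa_0)<n<2$ we prove that, with probability
exponentially close to one, the equilibrium is unique and globally
stable under t\^atonnement. For $2\kappa_0<n<2$ there is a distinguished,
locally stable equilibrium. We find the law of its scales of production
and show that its prices are described by one representative firm. The
bound $2\kappa_0$ is optimal. As an application, take one logarithmic
consumer and any population of smooth homothetic consumers, each trading
boundedly many goods, with boundedly many per good. If own-price effects
are negative on average at uniform prices, then uniqueness and global
stability hold on an interval of $n$ that ends at the critical point
$n=2$.
\end{abstract}

\section{Introduction}

General equilibrium theory makes a definite prediction when the
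equilibrium is unique and can be reached. With heterogeneous consumers
neither property is guaranteed. Market demand can be almost any function
compatible with Walras' law \cite{Debreu}, even for homothetic
preferences \cite{Mantel}, and price adjustment may cycle \cite{Scarf}.
Production makes matters worse: whenever demand violates the weak axiom
of revealed preference, some set of linear activities gives several
equilibria. Kehoe \cite{Kehoe} concluded that the only interpretable
conditions for uniqueness are that demand behave like one consumer, or
that supply be an input--output system.

That conclusion concerns the worst technology. De Martino, Marsili and
P\'erez Castillo \cite{DMP} proposed to study a typical one, made of $N$
random activities in a space of $C$ commodities. Using the replica
method they reduced the production sector to a representative firm, and
for efficient technologies they found a phase transition at $n=N/C=2$.
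Their motive was the inadequacy of the representative agent. Their model
nevertheless has a single consumer, so that its equilibrium maximizes a
concave function. The extension to many consumers is raised in
\cite{DMP2} and discussed briefly in \cite[Sec.~3.3.3]{DM}; see
\cite{BLM} for later developments of the model. In general there is then
no function to maximize, and it is no longer clear that the economy has a
single typical state.

We show that it does, once the random production sector is rich enough.
We treat efficient Gaussian technologies and a smooth demand which is
fixed before they are drawn. To the demand we attach a number $\kappa_0$,
its {\em defect}, which measures the share of price space where the law
of demand may fail. For $\kappa_0<1$ and large $C$ we prove that:
i) for $4\kappa_0/(1+\kappa_0)<n<2$ the equilibrium is typically unique
and globally stable; ii) for $2\kappa_0<n<2$ there is a distinguished
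stable equilibrium with the statistical structure found in \cite{DMP};
iii) for $n<2\kappa_0$ there may be any number of equilibria, none of
them of this kind. We then verify the hypothesis, for $n$ near $2$, in a
class of sparse homothetic economies where the weak axiom can fail.

The results on uniqueness that we know of for heterogeneous consumers
work differently (see \cite{TW} for a survey). They assume gross
substitutability, which suffices for exchange \cite{ABH} but not with
production \cite{Kehoe}, or they make income effects harmless. The latter
can be achieved through the distribution of characteristics
\cite{Hildenbrand,Grandmont} or, in recent work of Wang on exchange
economies \cite{Wang}, through many commodities and diversified tastes.
Here income effects may dominate in a number of directions proportional
to $C$, and it is the firms that exclude these directions.

The closest mathematical precedents are Gordon's theorem on random
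subspaces missing a cone \cite{Gordon88}, and the analysis of random
convex programs by Gaussian comparison \cite{TOH} and by integral
geometry \cite{ALMT}. Our problem is neither convex nor a gradient
problem. A transition to a single equilibrium in non-gradient systems
appears in \cite{FK}, for the mean number of zeros of a Gaussian vector
field, whereas our field is deterministic. The proof borrows Wendel's
sign symmetry \cite{Wendel}, an averaging argument of the
Kirszbraun--Minty type \cite{Minty}, the fermionic representation of
moments of determinants \cite{BH}, and the strategy of planting a
solution and then comparing the planted and true models, as in
\cite{Huang}.

Section 2 defines the model and Section 3 states the general results.
Section 4 applies them to specific consumers, Section 5 discusses their
scope, and Section 6 concludes. The proofs are in the appendices.

\section{The model}

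There are $C$ commodities and $N=\lfloor nC\rfloor$ firms. Write
$\one=(1,\dots,1)$ and $V=\one^\perp\subset\R^C$, and let $|\cdot|$ be
the Euclidean norm. Firm $i$ runs an activity $q_i$ at a scale
$s_i\ge0$. The $q_i$ are independent centered Gaussian vectors in $V$
with covariance $I_V/C$. This is the ensemble of \cite{DMP} with
$\Delta=1$ and $\epsilon=0$, the efficient case in which the transition
is sharp. Prices are strictly positive and normalized by $p\cdot\one=C$.

Consumers enter through their total excess demand $z(p)$, which is not
random. We make the usual assumptions: $z$ is continuously
differentiable, homogeneous of degree zero and bounded below,
$p\cdot z(p)=0$, and $|z(p)|\to\infty$ at the boundary of the price
simplex. We also assume $z(\one)\ne0$, which excludes the trivial case
where uniform prices clear all markets without production.

A price vector is {\em admissible} if $p\cdot q_i\le0$ for all $i$. An
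{\em equilibrium} is an admissible $p$ together with scales $s\ge0$ such
that
\begin{equation}
z(p)=\sum_{i=1}^N s_iq_i .
\end{equation}
By Walras' law the active firms, those with $s_i>0$, make zero profit.
For $n>2$, Wendel's theorem (recalled in Appendix \ref{method}) shows
that $\one$ is typically the only admissible price. We therefore take
$n<2$.

The law of demand says that $-(p'-p)\cdot(z(p')-z(p))\ge0$. We weaken it
as follows. Demand has {\em defect at most} $\kappa_0$ if there are a norm
$\|\cdot\|$ on $V$ and a number $\lambda_0>0$ such that
\begin{gather}
-(p'-p)\cdot\big(z(p')-z(p)\big)\ \ge\
\lambda_0\big(\|p'-p\|^2-|p'-p|^2\big),\label{defect}\\
\E\|\theta\|_*\le\sqrt{\kappa_0}.\label{width}
\end{gather}
Here $\theta$ is uniform on the unit sphere of $V$ and
$\|\theta\|_*=\max_{\|w\|\le1}\theta\cdot w$. If \eqref{defect} is
required only when $|p-\one|<R$, with $p'$ arbitrary, we say that the
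defect is at most $\kappa_0$ {\em within radius} $R$. The unrestricted
condition is $R=\infty$.

A price change $w$ can violate the law of demand only if $\|w\|<|w|$. By
\eqref{width}, the set of such directions is no wider on average than a
subspace of dimension about $\kappa_0C$. No symmetry of the Jacobian of
$z$ is assumed, and no upper bound on its size.

Finally, call a subspace $W\subset V$ {\em rigid} if $\|w\|>|w|$ for all
nonzero $w\in W$. An equilibrium with set of active firms $S$ is
{\em rigid} if $|p-\one|<R$ and the subspace
\[
W_S=\{w\in V:\ q_i\cdot w=0\text{ for all }i\in S\}
\]
is rigid. At such an equilibrium, every price change that keeps the
active firms at zero profit obeys the law of demand.

A heuristic count suggests what to expect. About $N/2$ firms are active,
and that many random constraints should exclude a set of dimension
$\kappa_0C$ when $n>2\kappa_0$. The difficulty is that $S$ is chosen by
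the economy among exponentially many sets, and different equilibria may
choose differently.

\section{The equilibrium and its generic properties}

For $2\kappa_0<n<2$ put
\begin{equation}\label{params}
\kappa=\frac n2,\qquad \mu=1-\kappa,\qquad
\gamma=\frac{\kappa}{\kappa_0}-1 .
\end{equation}
An event holds {\em with overwhelming probability} (w.o.p.) if its
probability is at least $1-e^{-bC}$ for all $C\ge C_0$. The constants
$b>0$ and $C_0$ depend only on $n$, $\kappa_0$ and any tolerances or
rates given in the statement. In particular they are uniform in $z$.

The {\em representative firm} is a single firm with technology set
\[
Y_\theta=\{y\in V:\ -\theta\cdot y\ge\sqrt\mu\,|y|\},
\]
where $\theta$ is uniform on the unit sphere of $V$. A price $p$ is an
equilibrium for it if $z(p)\in Y_\theta$ and $p\cdot y\le0$ on $Y_\theta$.

\begin{theorem}\label{main}
Let $0<2\kappa_0<n<2$. Suppose that demand has defect at most $\kappa_0$
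within a radius
\begin{equation}\label{radius}
R\ge\frac{2\sqrt\mu\,|z(\one)|}{\lambda_0\gamma}
\qquad(R=\infty\text{ is allowed}).
\end{equation}
\begin{enumerate}
\item[(a)] W.o.p.\ there is exactly one rigid equilibrium $(p^*,s^*)$,
and all admissible $p$ near $p^*$ satisfy
\begin{equation}\label{minty}
p^*\cdot z(p)\ \ge\ b\lambda_0|p-p^*|^2 .
\end{equation}
\item[(b)] If $n>4\kappa_0/(1+\kappa_0)$, then w.o.p.\ \eqref{minty} holds
for all admissible $p$, and $(p^*,s^*)$ is the only equilibrium of the
economy.
\item[(c)] The economy can be coupled with independent standard Gaussian
variables $\xi_1,\dots,\xi_N$ so that w.o.p., for all $i$,
\[
s_i^*=\sigma\max(\xi_i,0),\qquad
p^*\cdot q_i=\frac{|p^*-\one|}{\sqrt C}\min(\xi_i,0).
\]
For every $\delta>0$, w.o.p.\ $\sigma$ is within a factor $1\pm\delta$ of
$2|z(p^*)|/\sqrt{Cn(2-n)}$.
\item[(d)] W.o.p.\ the economy with the representative firm has a unique
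equilibrium price $p(\theta)$. If $\mathcal X$ is a Borel set of prices
and $p(\theta)\in\mathcal X$ w.o.p., then $p^*\in\mathcal X$ w.o.p.
\end{enumerate}
\end{theorem}

Inequality \eqref{minty} gives stability by the argument of \cite{ABH}.
Let $\mathcal P$ be a compact convex set of admissible prices containing
$p^*$, for instance all those above a small floor. In t\^atonnement,
$\dot p$ is the projection of $z(p)$ on the tangent cone of $\mathcal P$
at $p$. Then
$\frac12\frac{d}{dt}|p-p^*|^2\le(p-p^*)\cdot z(p)=-p^*\cdot z(p)$, so
\begin{equation}
|p(t)-p^*|\le e^{-b\lambda_0t}\,|p(0)-p^*| .
\end{equation}
This holds for $p(0)$ near $p^*$ in case (a), and for every
$p(0)\in\mathcal P$ in case (b). We call these two properties local and
global stability.

Part (c) shows that three findings of \cite{DMP} do not depend on the
single consumer. Half of the firms are active, their scales are
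half-Gaussian, and the scale per unit of net output grows like
$(2-n)^{-1/2}$. Part (d) is the counterpart of their reduction to a
representative firm. The price $p(\theta)$ solves
\[
z(p)=\lambda\Big(p-\one-\frac{|p-\one|}{\sqrt\kappa}\,\theta\Big)
\]
for a scalar $\lambda>0$. The $N$ firms thus act as a linear supply curve
shifted by an isotropic noise, which is the form of the equation for the
representative commodity in \cite{DMP}.

The condition $n>2\kappa_0$ cannot be relaxed.

\begin{proposition}\label{sharp}
Let $0<n<2\kappa_0<2$ and let $M=M(C)$ be arbitrary. For large $C$ there
is a demand of defect at most $\kappa_0$, with $R=\infty$, for which
w.o.p.\ there are at least $M$ locally stable equilibria and no rigid one.
\end{proposition}

\section{The equilibrium: typical cases}

Suppose first that $-w\cdot Dz(p)w\ge w\cdot Aw$ for all $p$ and all
$w\in V$, where $A$ is symmetric on $V$ and may be indefinite. Whenever
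$A+\lambda_0$ is positive definite, the norm
$\|w\|^2=w\cdot(I+A/\lambda_0)w$ gives
\[
\kappa_0=\frac{\lambda_0\tr(A+\lambda_0)^{-1}}{C-1}.
\]
If the eigenvalues of $A$ lie in $[-L,L]$ and have mean $\bar a>0$, take
$\lambda_0=4L^2/\bar a$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we
get $\kappa_0\le1-\bar a^2/(8L^2)$. Most eigenvalues of $A$ may be
negative.

Our second case is stated in terms of the consumers themselves. Fix an
integer $L\ge1$ and consider the following population.
\begin{itemize}
\item One consumer has utility $\sum_c\log x_c$ and owns $x_0\in[1/L,L]$
units of every commodity.
\item Every other consumer $h$ owns and consumes only goods in a set
$I_h$ with at most $L$ elements, and each good lies in at most $L$ of
these sets. The endowment $y_h$ has entries in $[0,L]$.
\item Consumer $h$ has homothetic preferences with a twice continuously
differentiable unit expenditure function $P_h$. Thus $P_h$ is positive,
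nondecreasing, concave and homogeneous of degree one, and demand is
$(p\cdot y_h)\nabla\log P_h(p)$. On $[1/2,3/2]^{I_h}$ the Hessian of
$\log P_h$ is bounded by $L$ and is $L$-Lipschitz.
\end{itemize}
For large $L$ this allows any mixture of Leontief, Cobb--Douglas and CES
consumers with bounded elasticities. Their weights are arbitrary, and so
is the pattern of who owns and who wants each good.

\begin{theorem}\label{homothetic}
For each $L$ there is $n_*<2$ with the following property. Suppose that
such a population has $z(\one)\neq0$ and
\begin{equation}\label{trace}
\frac1C\sum_{c=1}^C\frac{\partial z_c}{\partial p_c}(\one)\le-\frac1L .
\end{equation}
Then for $n_*<n<2$ all the conclusions of Theorem \ref{main} hold. In
particular, w.o.p.\ the equilibrium is unique and globally stable.
\end{theorem}

Condition \eqref{trace} concerns one number at one price vector. If no
consumer $h$ consumes a good that he owns, its left side is at most
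$-x_0(1-1/C)$, so it holds automatically after doubling $L$.

The weak axiom can fail in this class. Let $x_0<1/5$, and let consumer
$h$ own one unit of good $2h$ and want only good $2h-1$. The vector
$w=(1,2,-1,-2,0,\dots,0)$ has $w\cdot z(\one)=0$ and
$w\cdot Dz(\one)w=2-10x_0>0$. For $p=\one+tw$ with small $t\neq0$ we get
$p\cdot z(\one)=0$ and $\one\cdot z(p)<0$, which violates the axiom. The
two activities $z(\one)$ and $z(p)$ would make both prices equilibria.
The same violation occurs in every block of four goods, and yet a typical
technology with $n_*<n<2$ leaves one equilibrium.

\section{Discussion}

The value $n=2\kappa_0$ is the exact threshold above which a rigid
equilibrium is guaranteed. For uniqueness among {\em all} equilibria we
locate the threshold only between $2\kappa_0$ and
$4\kappa_0/(1+\kappa_0)$. These values differ by less than a factor of
two, and so do their distances from $n=2$. In between, any further
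equilibrium must be non-rigid, and we do not know whether one can exist.

The proofs use both the Gaussian law and the efficiency of the
technologies. We make no claim for $\epsilon>0$, where the sign symmetry
is lost, or for $n$ tending to $2$ with $C$.

It is argued in \cite{DMP} that innovation drives an economy towards
$n\approx2$. We do not prove this. If it is correct, then Theorem
\ref{homothetic} places the economies of Section 4, as they approach that
point, in the region where equilibrium theory is determinate.

\section{Conclusions}

The weak axiom is needed for uniqueness under every linear technology.
For a typical efficient technology with enough activities, a defect below
one is sufficient, and it gives global stability as well. The number of
activities required is determined within a factor of two. Under the same
hypothesis, the representative firm and the distribution of scales found
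by the replica method survive when there is no representative consumer.

\appendix
\section*{Appendices}

\section{The method}\label{method}

We first solve the problem of the representative firm (Appendix
\ref{repfirm}). We then plant its solution in an $N$-firm economy and
prove an inequality that excludes competitors (Appendix \ref{planted}).
Appendices \ref{minor} and \ref{transfer} show that the planted economies
account for almost all the probability. Appendix \ref{conclusion}
completes the proof of Theorem \ref{main}.

\paragraph{Notation.} Let $d=C-1$. We multiply the $q_i$ by $\sqrt C$, so
that they are standard Gaussian in $V$, and call $Q$ the matrix with these
columns. Let $\Omega=\{v\in V:\one+v>0\}$, let $f(v)$ be the projection of
$z(\one+v)$ on $V$, and let $J=-Df$. Condition \eqref{defect} reads
\begin{equation}\label{H}
-w\cdot\big(f(v+w)-f(v)\big)\ge\lambda_0(\|w\|^2-|w|^2),\qquad |v|<R .
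\end{equation}
It implies $w\cdot J(v)w\ge\lambda_0(\|w\|^2-|w|^2)$ for $|v|<R$. The rate
$b>0$ may change from line to line and may depend on the tolerances
$\delta,\eta,\dots$. The constants in $O(\cdot)$ do not depend on them.

\paragraph{Equilibria on a cone.} For a closed convex cone $K\subset V$,
call $v\in K\cap\Omega$ a {\em $K$-equilibrium} if $v\cdot f(v)=0$ and
$v'\cdot f(v)\le0$ for all $v'\in K$. Walras' law gives
$v\cdot f(v)=-\one\cdot z(\one+v)$, so the first condition means $z=f$.
The equilibrium prices of the $N$ firms and of the representative firm
therefore correspond to the cones
\[
K_Q=\{v:Q^Tv\le0\},\qquad K_\theta=\{v:\theta\cdot v\ge\sqrt\kappa\,|v|\}.
\]
For a subspace $W$ the conditions are $v\in W$ and $f(v)\perp W$. By
\eqref{H}, a rigid $W$ has at most one $W$-equilibrium with $|v|<R$.

A $K$-equilibrium always exists. Indeed $v\cdot f(v)\to-\infty$ at
$\partial\Omega$, so $v\cdot f(v)<0$ on the boundary of $t\bar\Omega$ for
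some $t<1$. By Brouwer's theorem there is a $v$ equal to the projection of
$v+f(v)$ on $K\cap t\bar\Omega$. It satisfies $f(v)\cdot(v'-v)\le0$ for
all $v'$ in that set. Taking $v'=0$ shows that $v$ is interior to
$t\bar\Omega$. The inequality then extends to all $v'\in K$, so $v$ is a
$K$-equilibrium.

\paragraph{Concentration.} Replace $\lambda_0$ by $(1+\eta_0)\lambda_0$
and $\|w\|^2$ by $(\|w\|^2+\eta_0|w|^2)/(1+\eta_0)$. This changes neither
\eqref{H} nor the meaning of rigidity, and it replaces $\kappa_0$ by
$(1+\eta_0)\kappa_0$. For a small fixed $\eta_0$ the strict inequalities
on $n$ persist, and \eqref{radius} holds with $3/2$ in place of $2$. We
may thus assume that $\|\cdot\|_*$ is $O(1)$-Lipschitz. For independent
uniform $\theta,\theta'$, the vector $t\theta+t'\theta'$ is rotation
invariant. Concentration on the sphere and a finite net on the circle
then give, for each $\eta>0$ and w.o.p.,
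\begin{equation}\label{conc}
|\theta\cdot\theta'|\le\eta,\qquad
\max_{t^2+t'^2=1}\|t\theta+t'\theta'\|_*\le\sqrt{\kappa_0}+\eta .
\end{equation}

\paragraph{Wendel's theorem} \cite{Wendel}. The probability that $N$
independent standard Gaussian vectors in $\R^d$ lie in a common open
half-space is $\Prob(\mathrm{Bin}(N-1,\frac12)\le d-1)$.

\paragraph{Gordon's inequality.} Let the matrix $G$ and the vectors $g,h$
be independent and standard Gaussian. For a $\sigma$-compact set
$\mathcal T$ of pairs $(u,y)$,
\begin{equation}\label{gordon}
\Prob\big(\exists(u,y)\in\mathcal T:G^Tu=y\big)\le
2\,\Prob\big(\exists(u,y)\in\mathcal T:\big|y-|u|h\big|\le g\cdot u\big).
\end{equation}
This follows from the comparison theorem of \cite{Gordon85}. That theorem
concerns centered Gaussian arrays $X_{ij},Y_{ij}$ whose covariances agree
within each row $i$ and are larger for $X$ across rows. It states that
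$\Prob(\forall i\,\exists j:X_{ij}\ge t_{ij})\ge
\Prob(\forall i\,\exists j:Y_{ij}\ge t_{ij})$ for all thresholds $t_{ij}$.
Take rows $(u,y)$, columns indexed by unit vectors $x$, thresholds
$x\cdot y$, and
\[
X=u\cdot Gx+g_0|u|,\qquad Y=|u|\,h\cdot x-g\cdot u ,
\]
with $g_0$ an independent standard Gaussian. The covariances differ by
$(|u||u'|-u\cdot u')(1-x\cdot x')\ge0$. Finite approximation and
restriction to $g_0\le0$ give \eqref{gordon} for compact $\mathcal T$, and
an increasing union gives the general case.

\section{The representative firm problem}\label{repfirm}

Define $\alpha\in(0,\pi/2)$ by $\cos^2\alpha=\kappa$, and put
\[
\Lambda=1+\gamma/\mu>1 .
\]
Then $\Lambda>2$ exactly when $n>4\kappa_0/(1+\kappa_0)$. If $v$ and
$f=f(v)$ are nonzero and orthogonal, write
\[
r=|v|,\quad \rho=|f|,\quad e=\frac vr,\quad \nu=\frac f\rho,\quad
\Theta_\beta=e\cos\beta-\nu\sin\beta,\quad
\lambda_\beta=\frac\rho r\cot\beta ,
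\]
and $\lambda=\lambda_\alpha$. With this notation
\begin{equation}\label{supply}
f=\lambda_\beta\,r\,(e-\Theta_\beta/\cos\beta).
\end{equation}

\begin{lemma}\label{circ}
Let $0<\delta<\Lambda-1$. W.o.p.\ every $K_\theta$-equilibrium has
$0<r<R$, $f\ne0$, $\Theta_\alpha=\theta$ and
$\lambda\ge(\Lambda-\delta)\lambda_0$.
\end{lemma}

\begin{proof}
Let $\eta$ be small. W.o.p.\ $\|\theta\|_*\le\sqrt{\kappa_0}+\eta$ and
$|\theta\cdot f(0)|\le\eta|f(0)|$. The second bound gives
$f(0)\notin Y_\theta$, so $v\ne0$. Since $e\cdot\theta\ge\cos\alpha$, we
have $\|e\|^2\ge1+\gamma-O(\eta)$ and
$e\cdot f(0)\le(\sqrt\mu+\eta)|f(0)|$. Inequality \eqref{H} between $0$
and $v$ gives $e\cdot f(0)\ge\lambda_0r(\|e\|^2-1)$. Hence $r<R$.

The vector $f$ is normal to $K_\theta$ at $v$, so
$f=\lambda r(e-\theta/\cos\alpha)$ for some $\lambda\ge0$. If $\lambda>0$
then $v$ lies on the boundary of the cone, $\Theta_\alpha=\theta$, and
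$\lambda$ is the number defined above. It remains to bound $\lambda$ from
below.

Let $E$ be the set of $\theta$ that admit an equilibrium with $0<r<R$ and
$\lambda<(\Lambda-\delta)\lambda_0$, and select one such equilibrium
measurably. Suppose that $\Prob(E)\ge e^{-bd}$. Draw
$M=1+\lceil1/\eta\rceil$ independent copies of $\theta$ conditioned on
$E$. For a pair of copies, the conditioning multiplies probabilities by at
most $e^{2bd}$. So if $b$ is small, with positive probability every pair
satisfies \eqref{conc} and $|e\cdot\theta'|,|e'\cdot\theta|\le\eta$. Among
$M$ unit vectors, some pair has $x=e\cdot e'\ge-1/(M-1)\ge-\eta$. The
components of $e$ and $e'$ orthogonal to their respective axes have length
at most $\sqrt\mu$, so also $x\le\mu+O(\eta)$.

For this pair let $w=v-v'$. Then
$w\cdot(r\theta-r'\theta')\ge(\cos\alpha-\eta)(r^2+r'^2)$, and
\eqref{conc} gives $\|w\|^2\ge(1+\gamma-O(\eta))(r^2+r'^2)$. Moreover
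\[
|w|^2=r^2+r'^2-2rr'x,\qquad
-w\cdot(f-f')=rr'\big[(\lambda+\lambda')x+O(\eta)\lambda_0\big].
\]
Insert these in \eqref{H} and use $r^2+r'^2\ge2rr'$. The result is
\[
(\lambda+\lambda'-2\lambda_0)\,x\ \ge\ 2\lambda_0(\gamma-O(\eta)).
\]
If $x<0$ the left side is at most $2\lambda_0\eta$. If $x\ge0$ it is at
most $2\lambda_0(\Lambda-1-\delta)(\mu+O(\eta))
=2\lambda_0(\gamma-\delta\mu+O(\eta))$. Both are impossible for small
$\eta$, so $\Prob(E)<e^{-bd}$.
\end{proof}

Let $\Sigma$ be the set of $v\in\Omega$ with $0<|v|<R$, $f(v)\ne0$,
$v\cdot f(v)=0$ and $\|v\|>|v|$. By \eqref{H} it meets each ray at most
once, and the radial derivative of $v\cdot f(v)$ is negative on it. So
$\Sigma$ is a $C^1$ graph over an open subset of the unit sphere. We
parametrize it by $e$, and write $de$ for the uniform probability on the
sphere.

Fix a small $\delta>0$. Let $\G_0$ be the set of $v\in\Sigma$ such that
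$\lambda\ge(\Lambda-\delta)\lambda_0$ and such that, with probability at
least $1-e^{-bd}$ over a standard Gaussian $g\in V$,
\begin{equation}\label{typical}
(\Theta_\alpha\cdot w)^2+\frac{(g\cdot w)^2}{d}\le
(\kappa_0+\delta)\|w\|^2\qquad\text{for all }w\in V .
\end{equation}
By Lemma \ref{circ}, \eqref{conc} and Markov's inequality, for small $b$
all $K_\theta$-equilibria lie in $\G_0$ w.o.p. Since one exists,
\begin{equation}\label{cover}
\Prob\big(\theta\in\Theta_\alpha(\G_0)\big)\ge1-e^{-bd}.
\end{equation}

\begin{lemma}\label{inj}
If $\delta_1$ is small and $|\beta-\alpha|\le\delta_1$, then
$\Theta_\beta$ is injective on $\G_0$.
\end{lemma}

\begin{proof}
For small $\delta_1$ we have $\|\Theta_\beta\|_*<\cos\beta$ and
$\lambda_\beta\ge\lambda_0$ on $\G_0$. Suppose that $v\ne v'$ have the same
image, and let $w=v-v'$ and $x=e\cdot e'$. From
$\Theta_\beta\cdot w=(r-r')\cos\beta$ we get $\|w\|>|r-r'|$. By
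\eqref{supply},
\[
\lambda_0(\|w\|^2-|w|^2)>-2\lambda_0rr'(1-x)\ge
-(\lambda_\beta+\lambda'_\beta)rr'(1-x)=-w\cdot(f-f').
\]
This contradicts \eqref{H}.
\end{proof}

In particular the representative firm has a unique equilibrium w.o.p.

\section{The explicit calculation around a planted equilibrium}
\label{planted}

Fix $a>1$ with $a<\kappa/\kappa_0$ and $a^2<\Lambda$, and with
$2a^2\le\Lambda$ if $\Lambda>2$. Put $\vartheta=2a^2/\Lambda$. Thus
$\vartheta<2$ always, and $\vartheta\le1$ in case (b) of the theorem. The
tolerance $\delta$ is taken small in terms of $a$. The key inequality is
\begin{equation}\label{star}
\lambda_0(\|w\|^2-|w|^2)\ \ge\ (a-1)\lambda_0|w|^2+\vartheta\,f(v)\cdot w
\qquad\text{whenever }v+w\in K_Q .
\end{equation}

Take $v\in\G_0$ and a set $S$ of $k$ firms, $1\le k<d$, and let $m=d-k$.
Let $H=\{e,\nu\}^\perp\subset V$. For a subspace $U\subset H$ of dimension
$m-1$ put $W=\R e\oplus U$. The {\em planted law} $\Prob_{v,U}$ of $Q$ is
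defined as follows. Draw the $q_i$, $i\in S$, conditioned to span
$W^\perp$, and draw the others freely. Then change the signs of the
columns so that $f(v)=\sum_{i\in S}s_iq_i$ with all $s_i>0$, and
$q_i\cdot v<0$ for $i\notin S$. Almost surely there is exactly one way to
do so.

\begin{lemma}\label{plant}
There is $\delta_2>0$ such that, for $v\in\G_0$,
$|k-\kappa d|\le\delta_2d$ and $U$ uniformly distributed, \eqref{star}
holds w.o.p.\ under the planted law.
\end{lemma}

\begin{proof}
{\em The law of $Q$.} Write the columns in $S$, before the sign changes,
in an orthonormal basis of $W^\perp$ that starts with $\nu$. By the
Blaschke--Petkantschin formula \cite[Thm.~7.2.1]{SW}, they form a
$k\times k$ matrix $A$ whose law is the Gaussian law weighted by
$|\det A|^m$. Let $A_1$ be its first row and $A'$ the other rows. The
vector $\hat s=s/|s|$ spans the kernel of $A'$. With
$\chi=A_1\cdot\hat s=\rho/|s|$ we have $|\det A|=\chi\det(A'A'^T)^{1/2}$.
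Hence $\hat s$ is uniform on the sphere of $\R^S$. Given $\hat s$, the
following are independent: $\chi$, which has the $\chi_{m+1}$ law; the
restriction of $A_1$ to $\hat s^\perp$, which is standard Gaussian; and
$A'$, for which $A'A'^T$ is Wishart with $d$ degrees of freedom.

After the sign changes, put $\xi_i=q_i\cdot e$ for $i\notin S$, and let
$\xi_S$ be $\hat s$ times an independent $\chi_k$ variable. Then $\xi$ is a
standard Gaussian vector conditioned to be positive exactly on $S$. Writing
$\xi_\pm$ for its positive and negative parts,
\begin{equation}\label{decomp}
Q=-e\,\xi_-^T+\chi\,\nu\,\hat s^T+G,\qquad \hat s=\xi_+/|\xi_+| ,
\end{equation}
where $G$ maps $\hat s^\perp$ to $e^\perp$. After averaging over $U$, the
matrix $G$ is standard Gaussian except for the block $G_H$ that maps
$\R^S\cap\hat s^\perp$ to $H$. This block is rotation invariant on both
sides, and its Gram matrix has $d$ degrees of freedom instead of $d-2$.
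Its density with respect to the Gaussian law is therefore proportional to
$\det(G_H^TG_H)$, and has second moment
$\prod_{i=m}^{d-2}(i+2)/i\le d^2$. By the Cauchy--Schwarz inequality it
suffices to treat a standard Gaussian $G$.

{\em The comparison.} Let $w\ne0$ with $v+w\in K_Q$. Write
$w/|w|=xe+\omega$ with $\omega\perp e$, and put
\[
u=|\omega|,\qquad t=x+\frac r{|w|}\ge-1,\qquad
y=\frac{Q^T(v+w)}{|w|}\le0,\qquad \zeta=-\chi\,\nu\cdot\omega .
\]
By \eqref{decomp}, $\hat s\cdot y=-\zeta$, so $0\le\zeta\le\chi$, and
$G^T\omega=y+t\xi_-+\zeta\hat s$. Given $\xi$ and $\chi$, apply
\eqref{gordon} to all pairs $(\omega,\,y+t\xi_-+\zeta\hat s)$ such that $w$
violates the inequality in \eqref{star}, $y\le0$ and
$\hat s\cdot y=-\zeta$. We must show that w.o.p.\ none of them satisfies
\begin{equation}\label{aux}
\big|\Pi\,(y-t\xi-uh)\big|\le g\cdot\omega .
\end{equation}
Here $\Pi$ projects on $\hat s^\perp$, and $g\in V$ and $h\in\R^N$ are
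standard Gaussian. Since $y\le0$, we have
$|y-t\xi-uh|\ge|(t\xi+uh)_+|$. Removing the component along $\hat s$, we
see that \eqref{aux} implies
\begin{gather}
(g\cdot\omega)^2\ge\Gamma-2t|\xi_+|\zeta-(\zeta+u\,\hat s\cdot h)^2,
\label{aux2}\\
\Gamma=|(t\xi+uh)_+|^2-t^2|\xi_+|^2-2tu\,\xi_+\cdot h .\nonumber
\end{gather}

{\em Laws of large numbers.} Let $X_i=(\xi_i,h_i)\in\R^2$. W.o.p.\ we have
$\big||\xi_+|^2-\kappa d\big|\le\delta d$ and $|\xi_+\cdot h|\le\delta d$.
Also w.o.p., for every unit vector $o\in\R^2$ and every open half-plane $P$
through the origin,
\[
\sum_i(o\cdot X_i)^2\,1\{X_i\in P\}\ge(\kappa-\delta)d .
\]
For unconditioned $\xi$, these bounds follow from Bernstein's inequality
after cutting the plane into finitely many thin sectors. They are invariant
under permutations of the firms, and exactly $k$ of the $\xi_i$ are
positive with probability at least $e^{-O(\delta_2^2d+\log d)}$. So they
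hold for the conditioned $\xi$ when $\delta_2\le\delta$ is small enough.

They give $\Gamma\ge\kappa du^2-O(\delta d)$ for all $t\ge-1$ and $u\le1$.
For $|t|\le1$ we estimate the three terms separately. For $t>1$ we use
Taylor's formula,
\[
\Gamma=2u^2\int_0^1(1-\tau)\sum_ih_i^2\,1\{t\xi_i+\tau uh_i>0\}\,d\tau .
\]

{\em Conclusion.} W.o.p.\ we also have $\chi^2=\mu d\,(1+O(\delta))$,
$|g\cdot e|\le\delta\sqrt d$, $|g|\le2\sqrt d$ and \eqref{typical}. The
first of these gives
\[
\frac{d\,(\Theta_\alpha\cdot w)^2}{|w|^2}
=d\Big(\sqrt\kappa\,x+\sqrt\mu\,\frac\zeta\chi\Big)^2
=\kappa dx^2+2\sqrt{\kappa d}\,x\zeta+\zeta^2+O(\delta d).
\]
Add this to \eqref{aux2}. The terms in $\zeta^2$ and $x\zeta$ cancel up to
$O(\delta d)$, and $x^2+u^2=1$. By \eqref{typical},
\[
(\kappa_0+\delta)\,d\,\frac{\|w\|^2}{|w|^2}\ge
\kappa d-\frac{2r}{|w|}|\xi_+|\zeta-O(\delta d).
\]
Now $\zeta=-\chi f\cdot w/(\rho|w|)$ and
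$r/\rho=\sqrt{\kappa/\mu}/\lambda$, so
\[
(\kappa_0+\delta)\|w\|^2\ge\kappa\Big[(1-O(\delta))|w|^2
+(2+O(\delta))\frac{f\cdot w}{\lambda}\Big],\qquad f\cdot w\le0 .
\]
Rescale so that the coefficient of $|w|^2$ is $a$. For small $\delta$ the
coefficient of $\|w\|^2$ is then at most $1$. That of $f\cdot w$ is at most
$\vartheta/\lambda_0$, because $\lambda\ge(\Lambda-\delta)\lambda_0$. So
$w$ satisfies the inequality in \eqref{star}, as required.
\end{proof}

\section{The second moment of a random minor}\label{minor}

For an operator $B$ and a subspace $U$, let $B_U$ be the compression of $B$
to $U$. We write $|\cdot|_F$ for the Frobenius norm.

\begin{lemma}\label{moment}
Let $B$ be a real $D\times D$ matrix, and let $\tau>0$ with $B+\tau$
invertible. Put $T=\tau(B+\tau)^{-1}$ and
$\Delta=\max(|T|_F^2-\tr T,0)$. If $U$ is a uniform subspace of dimension
$j=D-\ell$, then
\[
\binom Dj\tau^\ell\,\big(\E\det{}^2B_U\big)^{1/2}\le
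(D+2)\,e^{2\Delta}\,|\det(B+\tau)| .
\]
\end{lemma}

\begin{proof}
Realize $U$ as the kernel of $G^T$, where $G$ has $\ell$ standard Gaussian
columns $g_i$. The coefficient of $t_1\cdots t_\ell$ in
$\det(B+\sum_it_ig_ig_i^T)$ is $Z=\det(G^TG)\det B_U$. The two factors are
independent and the first has mean $D!/j!$, so
$\E Z^2\ge(D!/j!)^2\,\E\det^2B_U$.

Introduce four vectors $\psi^1,\dots,\psi^4$ of anticommuting variables and
put $X_{ik}=\psi^i\cdot\psi^k$. Write each of the two determinants in $Z^2$
as a Berezin integral. Every column then contributes
$\prod_{k=1}^4(g_i\cdot\psi^k)$, and Wick's formula gives
\[
\E Z^2=\int d\psi\ e^{\psi^1\cdot B\psi^2+\psi^3\cdot B\psi^4}
(\Pf X)^\ell,\qquad \Pf X=X_{12}X_{34}-X_{13}X_{24}+X_{14}X_{23}.
\]
Let $(z_1,z_2,z_3)$ be uniform on the unit sphere of $\mathbb C^3$, and let
\[
M=\begin{pmatrix}0&z_1&z_2&z_3\\-z_1&0&\bar z_3&-\bar z_2\\
-z_2&-\bar z_3&0&\bar z_1\\-z_3&\bar z_2&-\bar z_1&0\end{pmatrix}.
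\]
This matrix is antisymmetric and unitary. For commuting variables $x_i,y_i$
one has $\E(\sum z_ix_i)^\ell(\sum\bar z_iy_i)^\ell
=\frac{2\,\ell!}{(\ell+2)!}(\sum x_iy_i)^\ell$, as follows from the same
moment for a complex Gaussian vector. Hence
\[
\frac1{(2\ell)!}\,\E\Big(\sum_{i<k}M_{ik}X_{ik}\Big)^{2\ell}
=\frac{2\,(\Pf X)^\ell}{\ell!\,(\ell+2)!}.
\]
So $\E Z^2$ is $\ell!(\ell+2)!/2$ times the mean coefficient of $t^{2\ell}$
in the polynomial
\[
F(t)=\int d\psi\ \exp\Big(\psi^1\cdot B\psi^2+\psi^3\cdot B\psi^4
+t\sum_{i<k}M_{ik}X_{ik}\Big).
\]
Up to sign, $F(t)$ is the Pfaffian of
$(M_0\otimes I)\mathbf B+tM\otimes I$, where $M_0$ is $M$ at $(1,0,0)$ and
$\mathbf B=\mathrm{diag}(B^T,B,B^T,B)$. For $|t|=\tau$ the matrix
$O=tM_0^{-1}M/\tau$ is unitary, and
\[
|F(t)|^2=\det(B+\tau)^4\,|\det Y|,\qquad
Y=I+\big((O-I)\otimes I\big)\,\mathrm{diag}(T^T,T,T^T,T).
\]
The $i$th column of $O-I$ has squared length $2-2\,\mathrm{Re}\,O_{ii}$.
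Therefore
\[
|Y|_F^2=4D+2\sum_{i=1}^4(1-\mathrm{Re}\,O_{ii})\big(|T|_F^2-\tr T\big)
\le4D+16\Delta .
\]
The inequality between arithmetic and geometric means gives
$|\det Y|\le e^{8\Delta}$. By Cauchy's estimate,
$\E Z^2\le\frac12\ell!(\ell+2)!\,\tau^{-2\ell}e^{4\Delta}\det(B+\tau)^2$,
and the lemma follows.
\end{proof}

\section{From the representative firm to random subspaces}\label{transfer}

For $|m-\mu d|\le\delta_2d$, let $\A_m$ be the set of pairs $(v,U)$, with
$v\in\G_0$ and $\dim U=m-1$, for which \eqref{star} fails with
$\Prob_{v,U}$-probability at most $e^{-bd}$. For small $b$, Lemma
\ref{plant} and Markov's inequality give
\begin{equation}\label{Am}
\Prob_U\big((v,U)\notin\A_m\big)\le e^{-bd}\qquad\text{for every }v\in\G_0 .
\end{equation}
If $(v,U)\in\A_m$ then $W=\R e\oplus U$ is rigid. Indeed, under the planted
law every small $w\in W$ has $v+w\in K_Q$ and $f\cdot w=0$, so \eqref{star}
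gives $\|w\|^2\ge a|w|^2$. Since $v$ is a $W$-equilibrium, the map
$(v,U)\mapsto W$ is injective on $\A_m$. Let $P_m$ be the probability that
a uniform $m$-dimensional subspace of $V$ lies in its image.

\begin{lemma}\label{trans}
There is $\delta_3>0$ such that $P_m\ge1-e^{-bd}$ whenever
$|m-\mu d|\le\delta_3d$.
\end{lemma}

\begin{proof}
Put $D=d-2$, $j=m-1$ and $\ell=D-j$.

{\em Step 1: two Jacobians.} Regard $\nu$ as a function of $e$ on $\Sigma$,
and denote variations by a dot. We have $\dot\nu\cdot\nu=0$ and
$\dot\nu\cdot e=-\nu\cdot\dot e$. So $\dot e=h\in H$ gives
$\dot\nu=-Bh\in H$, which defines an operator $B$ on $H$. For such a
variation $\dot\Theta_\beta=(\cos\beta+B\sin\beta)h$. For $\dot e=\nu$ we
get $\dot\Theta_\beta=\nu\cos\beta+e\sin\beta$ modulo $H$. The Jacobian of
$\Theta_\beta$ is therefore $|\Phi_\beta|$, where
\begin{equation}\label{expand}
\Phi_\beta=\det(\cos\beta+B\sin\beta)=\sum_{j=0}^D\binom Dj
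\cos^\ell\!\beta\,\sin^j\!\beta\ \E_U\det B_U .
\end{equation}
The second equality is the expansion in principal minors, averaged over
orthonormal bases.

Next consider the map $(e,U)\mapsto W$. The tangent space of the
Grassmannian at $W$ is the orthogonal sum
\[
\mathrm{Hom}(U,H\ominus U)\oplus\mathrm{Hom}(\R e,W^\perp)\oplus
\mathrm{Hom}(U,\R\nu).
\]
Variations of $U$ at fixed $e$ map isometrically onto the first summand.
Modulo that summand, a variation $\dot e\in W^\perp\oplus U$ maps to the
pair formed by its projection on $W^\perp$ and the functional
$u\mapsto-u\cdot\dot\nu$. This map is triangular, with diagonal blocks $I$
and $B_U$. By the area formula, a uniform $W$ has on average
\begin{equation}\label{area}
c_m\int_{\A}|\det B_U|\,de\,dU
\end{equation}
preimages in a set $\A$, where $c_m$ depends only on $d$ and $m$.

To find $c_m$, apply \eqref{area} to the field $f(v)=v_0-v$, for which
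almost every $W$ has exactly one preimage. Here $e$ ranges over a
hemisphere and $B=\cot\varphi$, where $\varphi$ is the angle between $e$
and $v_0$. Thus
\[
\frac1{c_m}=\frac{\int_0^{\pi/2}\cos^j\!\varphi\,\sin^\ell\!\varphi\,d\varphi}
{\int_0^\pi\sin^D\!\varphi\,d\varphi}.
\]
Put $\pi_m(\beta)=\binom Dj\cos^\ell\!\beta\,\sin^j\!\beta/c_m$. The
binomial theorem gives
\begin{equation}\label{weights}
\sum_m\pi_m(\alpha)=\frac{\int_0^{\pi/2}\sin^D(\alpha+\varphi)\,d\varphi}
{\int_0^\pi\sin^D\!\varphi\,d\varphi}\le1 .
\end{equation}
By Stirling's formula, $-\log\pi_m(\alpha)$ equals $d/2$ times the relative
entropy of $m/d$ with respect to $\mu$, up to $O(\log d)$. In particular it
is $O((m-\mu d)^2/d+\log d)$.

{\em Step 2: a bound on $B$.} Let $v\in\G_0$ and put
$\tau_0=\lambda_0r/\rho\le\cot\alpha/(\Lambda-\delta)$. When
$\dot e=h\in H$ we have $\dot v=rw$, where $w=h+xe$ for some $x$. Since
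$w\perp\nu$ and $e\perp\dot\nu$,
\[
h\cdot Bh=-w\cdot\dot\nu=\frac r\rho\,w\cdot Jw\ge
\tau_0\big(\|w\|^2-x^2-|h|^2\big).
\]
Take $g$ that satisfies \eqref{typical} and $|g\cdot e|\le\delta\sqrt d$.
Then $(g\cdot w)^2\ge(1-\delta)(g\cdot h)^2-\delta dx^2$, and
$(\Theta_\alpha\cdot w)^2=\kappa x^2$. For small $\delta$ we have
$\kappa-\delta\ge\kappa_0+\delta$ and
$\kappa_1:=(\kappa_0+\delta)/(1-\delta)<\kappa$. So w.o.p.\ in $g$,
\begin{equation}\label{Bbound}
h\cdot Bh\ge\tau_0\Big(\frac{(g\cdot h)^2}{\kappa_1d}-|h|^2\Big)
\qquad\text{for all }h\in H .
\end{equation}

Take $\delta_1\le\delta_2/2$ small. For $|\beta-\alpha|\le\delta_1$ put
$\tau=\cot\beta$ and $T=\tau(B+\tau)^{-1}$. By \eqref{Bbound},
$\Phi_\beta>0$ and $T$ has operator norm at most $\tau/(\tau-\tau_0)=O(1)$.
Lemma \ref{inj} and \eqref{cover} now give
\begin{equation}\label{mass}
\int_{\G_0}\Phi_\beta\,de\le1,\qquad
\int_{\G_0}\Phi_\alpha\,de\ge1-e^{-bd}.
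\end{equation}

{\em Step 3: control of $\Delta$.} Let $\kappa_2=(\kappa+\kappa_1)/2$. Let
$\G\subset\G_0$ be the set where $\tr T\ge\kappa_2d$ for all
$|\beta-\alpha|\le\delta_1$. We have
\[
\frac{d}{d\beta}\tr T=O(d),\qquad
\frac d{d\beta}\log\Phi_\beta=\frac{D\cos^2\beta-\tr T}{\sin\beta\cos\beta}.
\]
For small $\delta_1$ it follows that
$\Phi_{\alpha+\delta_1}\ge e^{bd}\Phi_\alpha$ on $\G_0\setminus\G$. By
\eqref{mass}, $\int_\G\Phi_\alpha\,de\ge1-e^{-bd}$.

On $\G$, apply \eqref{Bbound} to $h=Tg_H$, where $g_H$ is the projection of
$g$ on $H$. Then $h\cdot Bh=\tau(g\cdot h-|h|^2)$. By Chebyshev's
inequality we may choose $g$ so that also $g\cdot h=\tr T+O(\sqrt d)$ and
$|h|^2=|T|_F^2+O(\sqrt d)$. Then $g\cdot h\ge\kappa_1d$, and \eqref{Bbound}
yields $(\tau-\tau_0)(g\cdot h-|h|^2)\ge0$. Hence
$|T|_F^2\le\tr T+O(\sqrt d)$. Lemma \ref{moment} gives
\begin{equation}\label{second}
\pi_m(\beta)\,c_m\big(\E_U\det{}^2B_U\big)^{1/2}\le e^{O(\sqrt d)}\,\Phi_\beta
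\end{equation}
on $\G$, for all $m$ and all $|\beta-\alpha|\le\delta_1$.

{\em Step 4: summation.} Integrate \eqref{expand} over $\G$:
\[
1-e^{-bd}\le\sum_m\pi_m(\alpha)\,c_m\int_\G\E_U\det B_U\,de .
\]
Suppose first that $|m-\mu d|>\delta_2d$. The derivative of
$\log\pi_m(\beta)$ is $(D\cos^2\beta-\ell)/(\sin\beta\cos\beta)$, so
$\pi_m(\alpha)\le e^{-bd}\pi_m(\beta)$ for one of
$\beta=\alpha\pm\delta_1$. By \eqref{second} and \eqref{mass}, the term is
exponentially small in absolute value.

Suppose next that $|m-\mu d|\le\delta_2d$. The pairs outside $\A_m$
contribute an exponentially small amount, by Cauchy--Schwarz, \eqref{Am},
\eqref{second} and \eqref{mass}. The pairs in $\A_m$ contribute at most
$\pi_m(\alpha)P_m$, by \eqref{area} and injectivity.

Thus the sum of $\pi_m(\alpha)P_m$ over these $m$ is at least $1-e^{-bd}$.
By \eqref{weights}, each of them satisfies
$\pi_m(\alpha)(1-P_m)\le e^{-bd}$. Finally choose $\delta_3\le\delta_2$ so
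small that $\pi_m(\alpha)\ge e^{-bd/2}$ for $|m-\mu d|\le\delta_3d$.
\end{proof}

\section{Uniqueness, stability and the law of $s$}\label{conclusion}

We now prove Theorem \ref{main}.

\paragraph{Counting rigid equilibria.} Almost surely any $d$ of the $q_i$
are linearly independent. An equilibrium with at least $d$ active firms
then has $v=0$, so that $f(0)$ lies in the cone generated by the $q_i$. By
rotation invariance and Wendel's theorem, this has probability
$\Prob(\mathrm{Bin}(N,\frac12)\ge d)\le e^{-bd}$. We discard this event.

For $|S|<d$, let $E_S$ be the event that some rigid equilibrium has active
set $S$. Condition on the columns of $Q$ up to their signs. This fixes
$W_S$, and hence the only possible $v$, which is almost surely nonzero. The
signs in $S$ are then forced by $s_i>0$. The other signs are forced by
$q_i\cdot v\le0$, because $q_i\cdot v\ne0$ almost surely. Therefore
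\begin{equation}\label{sign}
\Prob(E_S)\le2^{-N},
\end{equation}
and the number $X$ of sets $S$ for which $E_S$ occurs has $\E X\le1$.

Now let $\big||S|-\kappa d\big|\le\delta_3d$. The subspace $W_S$ is uniform,
so by Lemma \ref{trans} it comes w.o.p.\ from a pair $(v,U)\in\A_m$. Given
such a $W_S$, the signs are the right ones with probability exactly
$2^{-N}$, and in that case $Q$ has the law $\Prob_{v,U}$. Hence
\begin{equation}\label{lower}
\Prob\big(E_S,\ v\in\G_0,\ \text{\eqref{star} holds}\big)\ge2^{-N}(1-e^{-bd}).
\end{equation}
These sets $S$ are all but an exponentially small fraction of the $2^N$
subsets. So the number $X'\le X$ of rigid equilibria that satisfy
\eqref{star} has $\E X'\ge1-e^{-bd}$.

We claim that $X'\le1$. On $E_S$ the firms with zero profit are almost
surely those of $S$, so different sets give different prices. Suppose that
$v\ne v'$ both satisfy \eqref{star}. Put $w=v'-v$ and
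\[
\Xi=-w\cdot\big(f(v')-f(v)\big)=v'\cdot f(v)+v\cdot f(v')\le0 .
\]
Averaging the two inequalities \eqref{star} gives
$\lambda_0(\|w\|^2-|w|^2)>\vartheta\,\Xi/2\ge\Xi$, since $\vartheta<2$.
This contradicts \eqref{H}. It follows that $X'=1$ w.o.p. Since
$\E(X-X')\le e^{-bd}$, also $X=1$ w.o.p.

\paragraph{Parts (a) and (b).} Let $p^*=\one+v$, and let $p=p^*+w$ be
admissible. Then $f(v)\cdot w\le0$. By Walras' law and \eqref{H},
\[
p^*\cdot z(p)=-w\cdot f(v+w)\ge-f(v)\cdot w+\lambda_0(\|w\|^2-|w|^2).
\]
If $\vartheta\le1$, \eqref{star} bounds this below by
$(a-1)\lambda_0|w|^2$. Any equilibrium price $p$ has $p^*\cdot z(p)\le0$,
so it equals $p^*$. The scales are unique because the activities with zero
profit are linearly independent. This proves (b).

In general, $v+2w\in K_Q$ for small admissible $w$, since $K_Q$ is
polyhedral. Applying \eqref{star} to $2w$ replaces $\vartheta$ by
$\vartheta/2<1$, and the same bound follows. This proves (a).

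\paragraph{Parts (c) and (d).} By \eqref{sign} and \eqref{lower}, up to an
exponentially small error in total variation the rigid equilibrium is
generated as follows. Choose $S$ uniformly among all subsets, choose $W_S$
uniformly, and draw $Q$ from the planted law. The vector $\xi$ in
\eqref{decomp} is then an unconditioned standard Gaussian vector, and
\[
s=\frac{\rho\,\xi_+}{\chi\,|\xi_+|},\qquad Q^Tv=-r\,\xi_- .
\]
W.o.p.\ $\chi|\xi_+|$ is within a factor $1\pm\delta$ of
$d\sqrt{\kappa\mu}$, for any fixed $\delta$. Undoing the rescaling of the
$q_i$ gives (c).

For (d), add the requirement $\one+v\in\mathcal X$ to the definition of
$\G_0$. The hypothesis says that \eqref{cover} still holds, and every other
property of $\G_0$ that we used passes to subsets. Then \eqref{lower} shows
that $p^*\in\mathcal X$ w.o.p. \qed

\section{The regime $n<2\kappa_0$}

We prove Proposition \ref{sharp}. Choose $\kappa'\in(n/2,\kappa_0)$ and a
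subspace $E\subset V$ of dimension $d'=\lfloor\kappa'd\rfloor$, with
orthonormal basis $(e_k)$. Split vectors of $V$ as $w=w_E+w_\perp$ and put
\[
\|w\|^2=(1-\eta)|w_E|^2+A|w_\perp|^2 .
\]
For small $\eta$ and large $A$ we have
$\E\|\theta\|_*^2\le\kappa'/(1-\eta)+1/A\le\kappa_0$. Let
$\phi(x)=\max(1-2x,0)^2/x$ act on each coordinate. For $p=\one+v$ and $t>0$
define
\[
F=-Av_\perp+\eta t\sum_k\cos(v\cdot e_k/t)\,e_k+\phi(p),\qquad
z=F-\frac{p\cdot F}{C}\one ,
\]
and extend $z$ by homogeneity. It satisfies the assumptions of Section 2.
Since $\phi$ is nonincreasing, \eqref{defect} holds with $\lambda_0=1$ and
$R=\infty$.

In the ball $|v|<1/2$ the term $\phi(p)$ vanishes. There $z$ vanishes, with
negative definite Jacobian on $V$, on a shifted lattice in $E$ of mesh
$2\pi t$. Each such point that satisfies $Q^Tv<0$ is a locally stable
equilibrium. By Wendel's theorem, the set
$\{v\in E:Q^Tv<0,\ |v|<1/2\}$, which is open in $E$, is nonempty w.o.p. On
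that event the number of lattice points in it tends to infinity as
$t\to0$. So we can choose $t$, depending on $C$ and $M$, such that there
are at least $M$ of them w.o.p.

A rigid $W_S$ meets $E$ only at $0$, which forces $|S|\ge d'$. The bound
\eqref{sign} and the exclusion of $|S|\ge d$ used only $n<2$. A rigid
equilibrium therefore exists with probability at most
$\Prob(\mathrm{Bin}(N,\frac12)\ge d')+e^{-bd}$, which is exponentially
small. \qed

\section{Homothetic consumers}

We prove Theorem \ref{homothetic}. All constants here depend only on $L$.

\paragraph{The Jacobian.} For $p=\one+v$ and $w\in V$,
\[
w\cdot J(v)w=x_0\sum_c\frac{w_c^2}{p_c^2}-\sum_h\Big[(p\cdot y_h)\,
w\cdot\nabla^2\log P_h\,w+(y_h\cdot w)(\nabla\log P_h\cdot w)\Big].
\]
Assign to each consumer $h$ the part $(x_0/L)\sum_{c\in I_h}w_c^2/p_c^2$ of
the first sum, and keep the remainder as one nonnegative term for each
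good. The function $\log P_h$ is concave, and
$0\le\partial_c\log P_h\le1/p_c$. Moreover
\[
|y_h\cdot w|\,\frac{|w_c|}{p_c}\le\frac{x_0}{L}\frac{w_c^2}{p_c^2}
+\frac{L}{4x_0}(y_h\cdot w)^2 .
\]
So at all prices, each term is a quadratic form in at most $L$ coordinates
with eigenvalues bounded below. Each term is also bounded at $p=\one$, and
changes by $O(\eta)$ when its prices stay within $\eta<1/2$ of $1$. Each
good appears in at most $L+1$ terms. Hence there is a constant $L'$ that
bounds the symmetric part of $J(0)$ and for which
\begin{equation}\label{local}
w\cdot J(v)w\ge-L'|w|^2,\qquad
w\cdot J(v)w\ge w\cdot J(0)w-L'\big(\eta|w|^2+|w_I|^2\big).
\end{equation}
Here $I$ is the set of goods that share a term with a good having
$|v_c|>\eta$, so that $|I|\le(L^2+1)|v|^2/\eta^2$. Since
$Dz(\one)\one=0$, condition \eqref{trace} says that $\tr J(0)\ge C/L$.

\paragraph{Typical directions.} Choose $\eta$ so that
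$2L'\eta\le1/(8L)$. Let $\mathcal D$ be the set of unit vectors
$\theta\in V$ with the following properties:
\begin{enumerate}
\item[(i)] $\theta\cdot J(0)\theta\ge3/(4L)$;
\item[(ii)] $|\theta_I|^2\le\eta$ for every set $I$ of at most $\iota C$
goods;
\item[(iii)] at least $2\iota'C$ coordinates are below $-2M/\sqrt C$, and
at least as many are above $2M/\sqrt C$.
\end{enumerate}
The constants are chosen in this order: $\iota$ small in terms of $\eta$;
then $\delta=\eta\sqrt{\iota/(L^2+1)}$ and $M=4/\delta$; then $\iota'$
small in terms of $M$. The set $\mathcal D$ is symmetric, and by the law of
large numbers its probability tends to one. Put $R=\delta'\sqrt C$, with
$\delta'\le\delta/2$ and $\delta'^2<\iota'$.

Let $|v|<R$ and $v+w\in\Omega$. Suppose that $w/|w|$ lies within a small
distance $\eta'$ of $\mathcal D$, where $\eta'^2\le M^2\iota'$. By (iii),
at least $\iota'C$ coordinates have $w_c<-M|w|/\sqrt C$. Fewer than
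$\iota'C$ coordinates have $v_c>1$, so one of the former has $v_c\le1$.
Positivity of its price gives $w_c>-2$. Hence $|w|<\delta\sqrt C/2$, and
the segment from $v$ to $v+w$ lies in the ball of radius $\delta\sqrt C$.
On this segment $|I|\le\iota C$. Integrating \eqref{local} and using (i)
and (ii), we obtain for small $\eta'$
\[
-w\cdot\big(f(v+w)-f(v)\big)\ge\frac{|w|^2}{2L}.
\]
In all other directions the left side is at least $-L'|w|^2$.

\paragraph{The norm.} For $\lambda_0>L'$ let
$\Psi(w)^2=(1+1/(2L\lambda_0))|w|^2$ in the directions within $\eta'$ of
$\mathcal D$, and $\Psi(w)^2=(1-L'/\lambda_0)|w|^2$ in the others. Let
$\|\cdot\|$ be the norm whose unit ball is the closed convex hull of
$\{\Psi\le1\}$. Then $\|w\|\le\Psi(w)$, so \eqref{defect} holds within
radius $R$. For $\theta\in\mathcal D$,
\[
\|\theta\|_*^2\le\max\Big\{\frac1{1+1/(2L\lambda_0)},\
\frac{(1-\eta'^2/2)^2}{1-L'/\lambda_0}\Big\},
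\]
which is below $1$ for a large fixed $\lambda_0$. Outside $\mathcal D$ the
dual norm is bounded. So for large $C$, \eqref{width} holds with a constant
$\kappa_0<1$.

Finally $|z(\one)|=O(\sqrt C)$. As $n\to2$ we have $\mu\to0$ and
$\gamma\to1/\kappa_0-1>0$. Both \eqref{radius} and
$n>4\kappa_0/(1+\kappa_0)$ therefore hold on an interval $(n_*,2)$, where
Theorem \ref{main} applies. \qed

\end{document}
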